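\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}{\textsc{ViPer}}
\newcommand{\ada}{\textsc{Ada-BARRONS}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Efficient Online Portfolio with a Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Wei and Zheng proved that online portfolio management with $N$ stocks and
$T$ rounds admits regret $\order(N^2(\ln T)^4)$ in time $\order(TN^{2.5})$ per
round, with no assumption on the market. We give a short and elementary proof of
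a stronger statement: regret $\order(N^2(\ln T)^2)$ in time $\order(TN^2\ln N)$
for all rounds together. The algorithm is the second-order Perceptron, which is
shown a virtual round in favor of a stock whenever the weight of that stock is too
small. It has no barrier, projection, optimization subroutine or restart, and its
analysis needs no stability of the iterates. An independent appendix also shortens
the proof of the original bound for the original algorithm.
\end{abstract}

\section{Introduction}

In online portfolio management~\cite{cover}, a learner divides her wealth among
$N$ stocks in each of $T$ trading periods, and an adversary chooses the returns.
Her benchmark is the best \emph{constant-rebalanced portfolio} (CRP), which uses
the same division in every period. Her \emph{regret} is the logarithm of the
factor by which the final wealth of that CRP exceeds her own.

Cover's Universal Portfolio has the optimal regret $\order(N\ln T)$, but it is
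expensive to implement~\cite{kv}. Online Newton Step (ONS)~\cite{hak} is much
faster, but its regret scales with the largest gradient norm $G$, which the
adversary can make large. Soft-Bayes~\cite{oll} avoids $G$ and pays $\sqrt T$
instead. Luo, Wei and Zheng~\cite{lwz} showed that all three drawbacks can be
avoided at once. Their main result is that a deterministic algorithm, given only
$N$ and $T$, can guarantee regret $\order(N^2(\ln T)^4)$ against every CRP in time
$\order(TN^{2.5})$ per round, up to logarithmic factors in the time.

The proofs of this result that we know of all need a substantial mechanism to deal
with the changing curvature of the loss. The original algorithm, \ada, combines
ONS with a log-barrier, increasing learning rates, and restarts that are triggered
by an auxiliary leader. Both its iterates and its leader are shown to be stable.
BISONS~\cite{zak} replaces the increasing rates by a linear bias, and keeps the
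barrier, the leader and the restarts. Mhammedi and Rakhlin~\cite{mr} aggregate
copies of a damped Newton method, which they analyze through self-concordance.
VB-FTRL~\cite{jog} reaches the optimal regret by adding a volumetric barrier.
Jouanne, Santoni and Scullin~\cite{jss} recently reached it at a cost independent
of $T$. They also give a simpler Algorithm~Q, which replaces the barrier by a
quadratic expansion and discounts past curvature in soft restarts. Each such
restart has to be paid for by expanding the barrier again.
Table~\ref{tab} lists the guarantees.

\begin{table}[t]
\centering
\caption{Regret and running time. Logarithmic factors are dropped from the last
column.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Regret & Time per round\\ \hline
Universal Portfolio~\cite{cover,kv} & $N\ln T$ & $T^{14}N^4$\\
ONS~\cite{hak} & $GN\ln T$ & $N^{3.5}$\\
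Soft-Bayes~\cite{oll} & $\sqrt{NT\ln N}$ & $N$\\
\ada~\cite{lwz} & $N^2(\ln T)^4$ & $TN^{2.5}$\\
AdaMix+DONS~\cite{mr} & $N^2(\ln T)^5$ & $N^3$\\
BISONS~\cite{zak} & $N^2(\ln T)^2$ & $\mathrm{poly}(N)$\\
VB-FTRL~\cite{jog} & $N\ln T$ & $TN^2$\\
Jouanne et al.~\cite{jss} & $N\ln T$ & $N^5$\\
Algorithm Q~\cite{jss} & $N^2\ln T$ & $N^3$\\ \hline
This paper (Corollary~\ref{cor}) & $N^2(\ln T)^2$ & $N^2$ (amortized)\\ \hline
\end{tabular}
\end{table}

We show that none of these mechanisms is needed for the result of~\cite{lwz}.
Our algorithm runs a single unconstrained least-squares recursion. The proof
consists of one application of Cauchy--Schwarz, two scalar inequalities, and an
induction that keeps all quantities polynomial in $T$. It is self-contained. The
aim is simplicity, and \cite{jog,jss} have smaller regret. Still, we know of no
earlier algorithm with polylogarithmic regret, free of $G$, whose amortized time
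is nearly quadratic in $N$. Like the later works above, we obtain the guarantee
of~\cite{lwz} with a different algorithm. For the statement about \ada\ itself
\cite[Theorem~4]{lwz}, Appendix~\ref{app} gives a separate one-page proof.

Several ingredients are borrowed. The recursion and Lemma~\ref{lem:sop} come from
the second-order Perceptron of Cesa-Bianchi, Conconi and Gentile~\cite{ccg}.
Sakaue~\cite{sakaue} used such an update in contextual recommendation, to dispense
with the projections of ONS and the multiple learning rates of
MetaGrad~\cite{vek}. Normalizing a weight vector so that it is orthogonal to the
next regret vector is the device of regret matching~\cite{hm}. Cancelling the
effect of large gradients by a negative regret term is the central idea
of~\cite{lwz}, which builds on~\cite{alns}, and our term has the linear form used
in~\cite{zak}. What is new here, to our knowledge, is the use of virtual rounds
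inside the Perceptron: they enforce the simplex constraint and produce the
negative term at the same time.

\subsection{Notation and Setup}

As in~\cite{lwz} we take $T>N$, and we leave out the trivial case $N=1$. Let
$\Delta_N$ be the probability simplex in $\R^N$, let $e_i$ be its vertices, and
let $\one$ be the all-one vector. Inequalities between vectors are coordinatewise,
and $\|x\|_A^2=x^\top Ax$.

In round $t$ the learner plays $x_t\in\Delta_N$. She then sees a nonzero vector of
price relatives $r_t\ge0$, which may depend on $x_1,\dots,x_t$. With
$f_t(x)=-\ln\ip{r_t,x}$, her regret against $u\in\Delta_N$ after $n$ rounds is
\[
\Reg_n(u)=\sum_{t=1}^n\bigl(f_t(x_t)-f_t(u)\bigr)
=\sum_{t=1}^n\ln\frac{\ip{r_t,u}}{\ip{r_t,x_t}},
\]
where $\ln0=-\infty$. Time is counted in arithmetic operations on real numbers.
We will use twice that the uniform portfolio is never far behind:
\begin{equation}\label{eq:unif}
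\ip{r_t,x}\le N\ip{r_t,\one/N}\qquad\text{for all }x\in\Delta_N .
\end{equation}

\section{Virtual-Round Perceptron}

The regret of round $t$ is $\ln z$, where $z=\ip{g,u}$ and
$g=r_t/\ip{r_t,x_t}$. ONS bounds it by $(z-1)-\frac\beta2(z-1)^2$ and pays about
$N\ln T/\beta$ in total. This quadratic bound requires $\beta$ to be at most about
$1/z$, so the right $\beta$ depends on $u$ and on the whole run. The restarts
of~\cite{lwz} serve to search for it.

We avoid the search. Put $v=g-\one$, so that $z-1=\ip{v,u}$. After multiplication
by $2\beta$, the quadratic bound becomes
\[
2\ip{v,w}-\ip{v,w}^2\qquad\text{at }w=\beta u .
\]
This function of $w$ has no parameter. We let $w$ be the maximizer over all of
$\R^N$ of its running sum minus $\|w\|_2^2$, and we play the normalization of $w$.
Then $\beta$ appears only in the analysis, where it can be chosen in hindsight.

Two problems remain: $w$ may have negative entries, and $N\ln T/\beta$ is large
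when $u$ favors a stock on which the learner once put very little weight. One rule
solves both. Each stock $i$ has a floor $1/p_i$. As long as its share does not
exceed the floor, we process the \emph{virtual round} $g=p_ie_i$, in which only
stock $i$ pays, and lower the floor slightly. No money is invested in a virtual
round. We call the result Virtual-Round Perceptron (\alg); see
Algorithm~\ref{alg}.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Virtual-Round Perceptron (\alg)}
\label{alg}
\textbf{Input:} $\eta>0$\;
\textbf{Initialize:} $A=I$, \ $b=w=0$, \ $p=N\one$\;
\textbf{Define} $\textsc{Update}(g)$: with $v=g-\one$, set
  $A\leftarrow A+vv^\top$, \ $b\leftarrow b+v$, \ $w\leftarrow A^{-1}b$\;
\For{$t=1,\dots,T$}{
  \While{$p_iw_i\le\ip{\one,w}$ for some $i$ (take the smallest)}{
    $\textsc{Update}(p_ie_i)$, then $p_i\leftarrow(1+\eta)p_i$
      \tcp*{virtual step}
  }
  Play $x_t=w/\ip{\one,w}$ and observe $r_t$\;
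  $\textsc{Update}(r_t/\ip{r_t,x_t})$ \tcp*{real step}
}
\end{algorithm}

The next theorem, proved in Section~\ref{sec:analysis}, holds at every stage of
the run. It does not presume that the while loop terminates.

\begin{theorem}\label{thm:key}
Every $x_t$ played by \alg\ lies in $\Delta_N$. After $n$ real steps and $M$
virtual steps, the current $A$ and $p$ satisfy, for all $u\in\Delta_N$,
\begin{equation}\label{eq:key}
2\,\Reg_n(u)\le 3M+\frac N\eta+1-\Bigl(\frac1\eta-\ln\det A\Bigr)\ip{p,u}.
\end{equation}
\end{theorem}

Here $\ip{p,u}$ plays the part of $1/\beta$. The term $\ip{p,u}\ln\det A$ is the
usual cost of ONS, and the virtual steps contribute $-\ip{p,u}/\eta$. Once
$1/\eta$ exceeds $\ln\det A$, the second cancels the first for every $u$.

\section{The Regret of \alg}

It remains to show that $p$ stays polynomial in $T$, which bounds both $M$ and
$\ln\det A$. Inequality~\eqref{eq:key} gives this as well, because a huge $p$
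would make the regret against the uniform portfolio more negative
than~\eqref{eq:unif} allows.

\begin{theorem}\label{thm:main}
Let $K=N\ln T$ and $\eta=1/(50K)$. Then \alg\ makes at most $357K^2$ virtual steps
in total, and $\Reg_T(u)\le600K^2$ for all $u\in\Delta_N$.
\end{theorem}

\begin{proof}
Note that $T\ge3$ and $2\le N\le K\le T^2$. We show by induction on the steps that
$\max_ip_i\le T^7$. This is true initially. Suppose that it is true after $n$ real
and $M$ virtual steps.

Each virtual step multiplies one $p_i$ by $1+\eta$, and
$1/\ln(1+\eta)\le1+1/\eta\le51K$. Hence
\begin{equation}\label{eq:M}
M\le\frac{7N\ln T}{\ln(1+\eta)}\le357K^2 .
\end{equation}
Every $g$ used so far satisfies $0\le g\le p$ (Lemma~\ref{lem:valid} below), so the
diagonal entries of $A$ are at most $1+(T+357T^4)T^{14}\le T^{24}$. By Hadamard's
inequality, $\ln\det A\le24K$. Now~\eqref{eq:key} gives
\begin{equation}\label{eq:final}
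\Reg_n(u)\le600K^2-12K\ip{p,u}\qquad\text{for all }u\in\Delta_N .
\end{equation}
For $u=\one/N$, the left side is at least $-T\ln N\ge-TK$ by~\eqref{eq:unif}.
Therefore $\sum_ip_i\le N(50K+T)\le51T^3$. After one more step we thus have
$\max_ip_i\le52T^3\le T^7$, which completes the induction.

So \eqref{eq:M} and~\eqref{eq:final} hold throughout the run. By~\eqref{eq:M}
every while loop terminates, and \eqref{eq:final} with $n=T$ bounds the regret.
\end{proof}

\paragraph{Computational complexity.}
If $A^{-1}$ is maintained by the Sherman--Morrison formula, each step costs
$\order(N^2)$. The whole run then takes time $\order(N^2(T+K^2))$ and memory
$\order(N^2)$. Since short horizons are trivial, we obtain the result
of~\cite{lwz} with a smaller regret, and with the entire run fitting into the time
$\order(TN^{2.5})$ that they allow for one round.

\begin{corollary}\label{cor}
There is a deterministic algorithm that, given only $N$ and $T$, guarantees
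$\Reg_T(u)\le600N^2(\ln T)^2$ for all $u\in\Delta_N$ and all markets, in total
time $\order(TN^2\ln N)$.
\end{corollary}

\begin{proof}
If $T\ln N\le K^2$, always play $\one/N$; the regret is at most $K^2$
by~\eqref{eq:unif}. Otherwise run \alg, and use $K^2<T\ln N$ in its running time.
\end{proof}

\section{Detailed Analysis}\label{sec:analysis}

We prove Theorem~\ref{thm:key} from three short lemmas. The first records the two
properties that real and virtual steps have in common.

\begin{lemma}\label{lem:valid}
Every $x_t$ lies in $\Delta_N$ and has positive entries. Whenever
$\textsc{Update}(g)$ is called, we have $0\le g\le p$ and $\ip{g-\one,w}\le0$.
\end{lemma}

\begin{proof}
In a virtual step the first property is clear, and the second is the loop
condition. When the loop exits, $w_i>\ip{\one,w}/p_i$ for all $i$. Summing over
$i$ gives $\ip{\one,w}\,(1-\sum_i1/p_i)>0$. The second factor is nonnegative
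because $p\ge N\one$, so $\ip{\one,w}>0$. Hence $x_{t,i}>1/p_i$ and
$x_t\in\Delta_N$. For $g=r_t/\ip{r_t,x_t}$ we get $0\le g_i\le1/x_{t,i}<p_i$.
Finally, $\ip{g-\one,x_t}=0$, and $w$ is a multiple of $x_t$.
\end{proof}

The second lemma is the potential bound of the second-order Perceptron~\cite{ccg}.

\begin{lemma}\label{lem:sop}
At every stage, $Q(y):=2\ip{b,y}-\|y\|_A^2\le\ln\det A$ for all $y\in\R^N$.
\end{lemma}

\begin{proof}
Since $b=Aw$, we have $Q(y)=Q(w)-\|y-w\|_A^2$, so it suffices to bound $Q(w)$.
Initially $Q(w)=0=\ln\det A$. Consider an update with vector $v$, let $A,w,Q$ be
the values before it, and put $q=v^\top A^{-1}v$. The update multiplies $\det A$
by $1+q$, and it replaces $Q(y)$ by
\[
Q(y)+2\ip{v,y}-\ip{v,y}^2=Q(w)+1-E,\qquad
E=(1-\ip{v,y})^2+\|y-w\|_A^2 .
\]
By Lemma~\ref{lem:valid} and Cauchy--Schwarz,
\[
1\le1-\ip{v,w}=(1-\ip{v,y})+\ip{v,y-w}\le\sqrt{(1+q)E}.
\]
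So the maximum of $Q$ grows by at most $1-\frac1{1+q}\le\ln(1+q)$, which is the
growth of $\ln\det A$.
\end{proof}

The third lemma gives two lower bounds on the same parabola. One is the usual
bound behind ONS~\cite{hak,zak} and serves for the real steps. The other serves
for the virtual steps.

\begin{lemma}\label{lem:scalar}
Let $a\ge1$ and $\phi(z)=z-1-\frac{(z-1)^2}{2a}$. For $0\le z\le a$ we have
$\phi(z)\ge\ln z$ and $\phi(z)\ge\frac{z-3}2$.
\end{lemma}

\begin{proof}
The function $\phi(z)-\ln z$ vanishes at $z=1$, and its derivative
$(z-1)(\frac1z-\frac1a)$ has the sign of $z-1$ on $(0,a)$. This proves the first
bound. The second follows from $(z-1)^2\le z^2+1\le a(z+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Let $g_1,\dots,g_{n+M}$ be the vectors passed to \textsc{Update} so far. Put
$z_k=\ip{g_k,u}$ and $a=\ip{p,u}\ge N$. Since $p$ never decreases,
Lemma~\ref{lem:valid} gives $0\le z_k\le a$. As $\ip{g_k-\one,u}=z_k-1$,
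Lemma~\ref{lem:sop} at $y=u/a$ yields
\begin{equation}\label{eq:sum}
2\sum_k\phi(z_k)=a\,Q(u/a)+\frac{\|u\|_2^2}{a}\le a\ln\det A+1 .
\end{equation}
Over the real steps, the numbers $\ln z_k$ add up to $\Reg_n(u)$. A virtual step
adds $\eta g_k$ to $p$, so over the virtual steps the numbers $z_k$ add up to
$(a-N)/\eta$. By Lemma~\ref{lem:scalar}, the left side of~\eqref{eq:sum} is
therefore at least
\[
2\,\Reg_n(u)+\frac{a-N}\eta-3M .
\]
Rearranging gives~\eqref{eq:key}.
\end{proof}

\section{Conclusions and Open Problems}

Polylogarithmic regret for online portfolio follows from the potential bound of the
second-order Perceptron, once virtual rounds are added. Our bound is a product of
two factors $N\ln T$: one counts how often the floors can halve, and the other
counts the virtual steps per halving. We do not know whether one of them can be
removed at the same running time. We also leave open whether time nearly quadratic
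in $N$ is possible in every single round, since our analysis allows many virtual
steps to fall in the same round.

\appendix
\section{A Short Proof for \ada}\label{app}

Nothing above depends on this appendix. Here we reprove \cite[Theorem~4]{lwz} for
the original algorithm with its original parameters. The outline is that
of~\cite{lwz}, with three shortcuts. We compare with the leader of the last round
of an epoch, which makes stability of the iterates unnecessary. The one-sided
stability of the leader that we still need follows from first-order conditions.
An integral replaces the case analysis for the negative term.

\paragraph{The algorithm.}
In this appendix let $L=\ln T$, $\eta=1/(2048NL^2)$, and
\[
\bar\Delta=\Bigl\{x\in\Delta_N:x\ge\frac{\one}{NT}\Bigr\},\qquad
h(z)=z-1-\ln z,\qquad \lambda(q)=\frac1\eta\Bigl(\frac qN\Bigr)^{-1/L}.
\]
\ada\ runs in epochs, the first of which has $\beta=\frac12$. Each epoch numbers
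its rounds from $1$ and starts from $x_1=\one/N$ and $A_0=NI$. With
$\nabla_s=\nabla f_s(x_s)$, $A_s=A_{s-1}+\nabla_s\nabla_s^\top$ and
$p_{s,i}=\max_{j\le s}1/x_{j,i}\in[N,NT]$, it computes
\begin{align*}
x_{s+1}&=\argmin_{x\in\bar\Delta}\ \ip{\nabla_s,x}+D_s(x,x_s), &
D_s(x,y)&=\frac\beta2\|x-y\|_{A_s}^2+\sum_i\lambda(p_{s,i})\,h\Bigl(\frac{x_i}{y_i}\Bigr),\\
u_s&=\argmin_{u\in\bar\Delta}F_s(u), &
F_s(u)&=\sum_{j\le s}f_j(u)-25\sum_i\ln u_i .
\end{align*}
Write $z_s(u)=\ip{r_s,u}/\ip{r_s,x_s}=1+\ip{\nabla_s,x_s-u}$. If
$\max_{s\le t}|z_s(u_t)-1|>1/(8\beta)$ after round $t$, the algorithm restarts: it
halves $\beta$ and begins a new epoch.

\begin{theorem}[Luo, Wei and Zheng]
For all $u\in\Delta_N$, the regret of \ada\ is $\order(N^2(\ln T)^4)$.
\end{theorem}

\begin{proof}
Fix an epoch, let $t$ be its last round, and write $z_s=z_s(u_t)$.

\emph{The quadratic bound applies.}
Suppose $t\ge2$, and put $d=u_t-u_{t-1}$ and $\rho_i=u_{t,i}/u_{t-1,i}$.
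Optimality gives
$\ip{\nabla F_t(u_t),d}\le0\le\ip{\nabla F_{t-1}(u_{t-1}),d}$. Since the losses
are convex,
\[
25\sum_i\frac{(\rho_i-1)^2}{\rho_i}
\le\ip{\nabla F_{t-1}(u_t)-\nabla F_{t-1}(u_{t-1}),d}
\le\frac{\ip{r_t,d}}{\ip{r_t,u_t}}\le1 .
\]
Thus $\rho_i\le\frac54$. There was no restart after round $t-1$, so
$z_s\le\frac54(1+\frac1{8\beta})\le\frac1\beta$ for $s<t$. By
Lemma~\ref{lem:scalar}, $\ln z_s\le z_s-1-\frac\beta2(z_s-1)^2$ for these $s$. For
the last round we only use $\ln z_t\le\ln(NT)$.

\emph{Mirror descent.}
Optimality of $x_{s+1}$ and the three-point identity for the Bregman divergence
$D_s$ give
$\ip{\nabla_s,x_{s+1}-u_t}\le D_s(u_t,x_s)-D_s(u_t,x_{s+1})-D_s(x_{s+1},x_s)$.
As $D_s(x,y)\ge\frac\beta2\|x-y\|_{A_s}^2$, completing the square gives, for $s<t$,
\[
\ln z_s\le D_s(u_t,x_s)-D_s(u_t,x_{s+1})-\frac\beta2\ip{\nabla_s,u_t-x_s}^2
+\frac1{2\beta}\nabla_s^\top A_s^{-1}\nabla_s .
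\]
We sum over $s<t$. The third term turns $A_s$ into $A_{s-1}$ in the first, so the
quadratic parts telescope to at most $\frac\beta2N\|u_t-x_1\|_2^2\le N$. Next,
\[
\nabla_s^\top A_s^{-1}\nabla_s=1-\frac{\det A_{s-1}}{\det A_s}
\le\ln\frac{\det A_s}{\det A_{s-1}},
\]
and the diagonal entries of $A_s/N$ are at most $1+NT^3\le T^4$. So the last terms
add up to at most $2NL/\beta$.

\emph{The negative term.}
Fix $i$, and put $\lambda_s=\lambda(p_{s,i})$ and $h_s=h(u_{t,i}/x_{s,i})\ge0$.
The barrier parts for this coordinate add up to
\[
\sum_{s<t}\lambda_s(h_s-h_{s+1})
\le\lambda_1h_1-\sum_{s=2}^t(\lambda_{s-1}-\lambda_s)h_s .
\]
If $\lambda_s\ne\lambda_{s-1}$, then $p_{s,i}=1/x_{s,i}$. Since $h(z)\ge z/2-1$, we
then have $h_s\ge u_{t,i}q/2-1$ for all $q\le p_{s,i}$. Also
$-q\lambda'(q)=\lambda(q)/L\ge1/(e\eta L)\ge96NL$ on $[N,NT]$. Hence
\[
\sum_{s=2}^t(\lambda_{s-1}-\lambda_s)h_s
\ge\int_N^{p_{t,i}}-\lambda'(q)\Bigl(\frac{u_{t,i}\,q}2-1\Bigr)dq
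\ge48NL\,u_{t,i}(p_{t,i}-N)-\frac1\eta .
\]
Summed over $i$, the terms $\lambda_1h_1$ give
$-\frac1\eta\sum_i\ln(Nu_{t,i})\le NL/\eta$. Altogether,
\begin{equation}\label{eq:epoch}
\sum_{s\le t}\bigl(f_s(x_s)-f_s(u_t)\bigr)
\le\order(N^2L^3)+\frac{2NL}\beta-48NL\ip{p_t,u_t}.
\end{equation}

\emph{Summing over epochs.}
We have $0\le z_s\le\ip{p_t,u_t}$ and $1\le\ip{p_t,u_t}\le NT$. A restart therefore
implies $1/(8\beta)<\ip{p_t,u_t}\le NT$. So there are $\order(L)$ epochs, and in
every epoch but the final one, the last two terms of~\eqref{eq:epoch} add up to at
most $-4NL/\beta$. The next-to-last epoch thus pays for the term $2NL/\beta$ of the
final epoch, whose $\beta$ is half as large. If there is only one epoch, that term
is $4NL$. The right sides of~\eqref{eq:epoch} hence add up to $\order(N^2L^4)$.

Finally, given $u\in\Delta_N$, let
$\bar u=(1-\frac1T)u+\frac{\one}{NT}\in\bar\Delta$. Since
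$F_t(u_t)\le F_t(\bar u)$, replacing $u_t$ by $\bar u$ on the left
of~\eqref{eq:epoch} costs at most $25N\ln(NT)$ per epoch. Replacing $\bar u$ by $u$
costs at most $-T\ln(1-\frac1T)\le2$ in total.
\end{proof}

\end{document}
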